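# Optimal Tight Frames for Worst-Case Straggler Mitigation in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoded distributed optimization tolerates arbitrary straggler patterns if the encoding matrix has a block-restricted isometry property (BRIP). Karakus, Sun, Diggavi and Yin introduced this property and, relying on numerical evidence, recommended equiangular tight frames (ETFs) as codes. We determine the best BRIP constant that a tight frame can have, for every redundancy factor and straggler fraction, as the number of workers grows. It is given by the endpoints of the MANOVA law. We prove that every ETF in dimension $n$ attains this constant against all straggler sets simultaneously, once its rows are assigned at random to $o(\sqrt n)$ workers. The order $\sqrt n$ cannot be improved, since beyond it the Steiner ETF fails under every assignment. Randomly subsampled Hadamard and Fourier matrices attain the same constant with $n^{1-c}$ workers, for every $c>0$. The main step shows that a random subset of an incoherent equal-norm tight frame has no eigenvalue away from the MANOVA interval, even after an adversary deletes further rows.

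## 1. Introduction

A synchronous distributed solver runs at the speed of its slowest machine, unless it can do without that machine's data. Karakus et al. (2018) make this possible by multiplying the dataset by a tall matrix $S$ of size $\beta n\times n$ and dividing the encoded rows among $m$ workers. The master then uses only the first $k=\eta m$ replies in each iteration. They give guarantees for gradient descent, L-BFGS, proximal gradient and block coordinate descent that hold for every sequence of straggler sets.

These guarantees assume BRIP: the rows held by any $k$ workers must form an isometry up to a distortion $\epsilon$. The rates and approximation factors deteriorate as $\epsilon$ grows. Two questions therefore decide how far the framework can go. How small can $\epsilon$ be for given $\beta$ and $\eta$? And what is $\epsilon$ for the structured codes that one can afford to apply? Karakus et al. compute it for Gaussian matrices. For ETFs they plot sample spectra and describe sharp eigenvalue bounds as a long-standing problem.

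We show that, among tight frames, both questions have the same answer. The best constant is an explicit function $\epsilon_*(\beta,\eta)$, and every ETF reaches it after one random shuffle of its rows, provided the number of workers is not too large. The adversary may know the shuffle. Shuffling can be essential, as two stragglers defeat the unshuffled Steiner code.

This paper makes three contributions. (i) We prove a lower bound on the BRIP constant of every tight frame under every assignment of rows. (ii) We match it for all sufficiently incoherent equal-norm tight frames. (iii) We determine how many workers each of three proposed fast codes can support: order $\sqrt n$ for the Steiner ETF, $n^{1-o(1)}$ for fast transforms, and none for the subsampled Haar wavelet matrix, which fails with one straggler.

**Related work.** Earlier results fall into three groups: worst-case erasures, the bulk spectrum under random erasures, and extreme eigenvalues under random erasures.

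Fickus and Mixon (2012) give constructions and impossibility results for an adversary who erases individual rows. That adversary is stronger than one who erases workers, so their lower bounds do not apply here. Jacoby and Zamir (2024) design frames for block erasures that can outperform ETFs. Theorem 2 shows that any such gain in the BRIP constant of a tight frame vanishes as the number of blocks grows.

Haikin et al. (2017) observed that random subsets of many deterministic frames follow the MANOVA law of Wachter (1980). Convergence of the empirical spectrum was proved by Farrell (2011) for Fourier submatrices, by Magsino et al. (2021) for Paley ETFs, and by Kunisky (2023) for general incoherent tight frames. Haikin et al. (2018) bound the moments of order at most four from below. Convergence of the empirical spectrum does not give BRIP, which a single outlying eigenvalue can destroy.

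Outliers are known to be absent for uniformly random tight frames (Collins, 2005; see also Kunisky, 2023). For deterministic frames, the estimates of Bourgain and Tzafriri (1991) and Tropp (2008) do not give the sharp constant, and Tropp conjectured its value for Fourier submatrices. The sharp inequalities of Brailovskaya and van Handel (2024) need small summands, which here means redundancy growing with $n$. We know of no earlier proof of the sharp edges for all ETFs of constant redundancy, even for one random subset. BRIP requires them for $\binom mk$ subsets at once.

Our proofs borrow several ideas. The lower bound uses the leave-one-out trace identity of random matrix theory (Silverstein and Bai, 1995). The upper bound follows a resolvent through rank-one updates, as in Batson et al. (2012). It centers the updates as in the coherent potential approximation (Soven, 1967), so that the resolvent becomes a martingale, in the spirit of von Soosten and Warzel (2019). Lemma 7 is the argument of Bourgain (2014) and Haviv and Regev (2017), based on Maurey's empirical method, applied to adapted vectors.

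## 2. Encoding with Tight Frames

We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. Unmarked norms are Euclidean or spectral, and $U_{JJ}$ is the principal submatrix of $U$ on the index set $J$. Matrices may be real or complex.

### 2.1 The worst-case spectrum

A code is an $N\times n$ matrix $S$ whose rows are partitioned into blocks $S_1,\dots,S_m$, one for each worker. Its redundancy is $\beta=N/n$, and we put $\gamma=1/\beta$ and $\eta=k/m$. For $A\subseteq[m]$, let $W_A=\sum_{i\in A}S_i^*S_i$.

**Definition 1** (Karakus et al., 2018). *The code has the $(m,\eta,\epsilon)$-BRIP if $(1-\epsilon)I\preceq \eta^{-1}W_A\preceq(1+\epsilon)I$ whenever $|A|=k$.*

Define
$$\underline\lambda(S)=\min_{|A|=k}\lambda_{\min}(W_A),\qquad \overline\lambda(S)=\max_{|A|=k}\lambda_{\max}(W_A),\qquad \epsilon(S)=\frac{\overline\lambda(S)-\underline\lambda(S)}{\overline\lambda(S)+\underline\lambda(S)}.$$
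Then $\epsilon(S)$ is the least $\epsilon$ for which a positive multiple of $S$ has the BRIP. The value $\epsilon(S)=1$ means that some straggler set erases a direction completely.

We call $S$ *tight* if $S^*S=I$. A tight $S$ is *equal-norm* if every row has squared norm $\gamma$. In that case let
$$U=SS^*-\gamma I,\qquad \omega=\max_{j,l}|U_{jl}|.$$
Since $SS^*$ is a projection,
$$U_{jj}=0,\qquad \|U\|\le1,\qquad \|Ue_j\|^2=\gamma(1-\gamma).\tag{1}$$
The frame is an ETF if all off-diagonal entries of $U$ have the same modulus. By (1), an ETF has $\omega^2=\gamma(1-\gamma)/(N-1)$.

### 2.2 The MANOVA interval

For $\gamma,\eta\in(0,1)$, define
$$\lambda_-(\gamma,\eta)=\Big(\sqrt{\eta(1-\gamma)}-\sqrt{\gamma(1-\eta)}\Big)_+^2,\qquad \lambda_+(\gamma,\eta)=1-\lambda_-(\gamma,1-\eta),$$
$$\epsilon_*(\beta,\eta)=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.$$
The numbers $\lambda_\pm$ are the endpoints of the MANOVA law, atoms included. With $\eta=\sin^2\varphi$ and $\gamma=\sin^2\psi$, where $\varphi,\psi\in(0,\pi/2)$, they become
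$$\lambda_-=\sin^2\big((\varphi-\psi)_+\big),\qquad \lambda_+=\sin^2\big(\min\{\varphi+\psi,\pi/2\}\big).\tag{2}$$
In particular, $\epsilon_*<1$ exactly when $\beta\eta>1$.

In asymptotic statements, $N/n$ and $k/m$ converge to limits in $(1,\infty)$ and $(0,1)$, and $\epsilon_*$ is evaluated at these limits.

## 3. Main Theoretical Results: The Optimal BRIP Constant

### 3.1 A lower bound for all tight frames

The first theorem makes no assumption on the row norms, the coherence or the block sizes.

**Theorem 2.** *Let $S$ be tight. For every integer $\ell$ with $\beta<\ell<\min\{k,m-k\}$,*
$$\underline\lambda(S)\le\lambda_-\Big(\gamma-\frac1\ell,\ \eta+\frac\ell m\Big),\qquad \overline\lambda(S)\ge\lambda_+\Big(\gamma-\frac1\ell,\ \eta-\frac\ell m\Big).$$

**Corollary 3.** *Consider any sequence of codes with $m\to\infty$.*

1. *If the codes are tight, or if $k=m/2$, then $\liminf\epsilon(S)\ge\epsilon_*$.*
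2. *In all cases, $\liminf\epsilon(S)\ge\epsilon_*/2$.*

Appendix A proves both statements by comparing the resolvents of worker sets that differ in one worker. Tight codes are the natural class, since they leave the objective unchanged when no worker straggles. For codes that are not tight and $\eta\ne1/2$, we do not know whether the factor $1/2$ can be removed.

### 3.2 Attaining the bound by random assignment

In a *random assignment*, each row goes to an independent, uniformly chosen worker. If $m$ divides $N$, one may instead use a uniformly random partition into equal blocks. Our results hold for both. For a set of rows $\Omega\subseteq[N]$, write $W[\Omega]=S^*\operatorname{diag}(\mathbf 1_\Omega)S$.

**Theorem 4.** *For all $\alpha,\delta\in(0,1/2)$ there is $N_0$ such that the following holds for $N\ge N_0$. Let $S$ be an equal-norm tight frame, let $\gamma,\eta\in[\alpha,1-\alpha]$, and let $s\ge1$ be an integer with*
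$$s\,\omega^2\le N^{-\alpha},\qquad \max_{|J|\le s}\|U_{JJ}\|\le\sqrt{\gamma(1-\gamma)\eta(1-\eta)}.\tag{3}$$

1. *If $\Omega$ contains each row independently with probability $\eta$, then all eigenvalues of $W[\Omega]$ lie in $[\lambda_--\delta,\lambda_++\delta]$, except with probability at most $8e^{-s\delta^2/16}$.*
2. *Under a random assignment to $m$ workers, with $k=\eta m$,*
$$\lambda_--\delta\le\underline\lambda(S)\le\overline\lambda(S)\le\lambda_++\delta,$$
*except with probability at most $8(N+1)2^me^{-s\delta^2/16}$.*

The second condition in (3) is an ordinary restricted isometry condition on sets of $s$ rows, with a fixed constant. The theorem converts it into sharp control of sets of $\eta N$ rows, for a number of workers proportional to $s$.

The proof is in Appendix B. It reveals the rows in random order and reweights each one according to whether it survives. The weights make a resolvent an exact martingale. Its entries stay small as long as a variance parameter is below one, and the critical value of that parameter corresponds to $\lambda_-$. Small entries keep every pivot positive, so no eigenvalue can cross the edge.

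As a by-product, take $S=2^{-1/2}[I;F]$, where $F$ is the unitary DFT matrix, and take $s$ of order $\sqrt n$. Part 1 shows that if each row and column of $F$ is kept with probability $\eta\le1/2$, the resulting submatrix has norm at most $2\sqrt{\eta(1-\eta)}+o(1)$ with high probability. This is the limiting value conjectured by Tropp (2008).

## 4. Code Design

### 4.1 Codes that attain the bound

**Equiangular tight frames.** Equiangularity alone implies (3) with $s$ of order $\sqrt N$.

**Corollary 5.** *Let $S$ be any ETF with $\gamma,\eta\in[\alpha,1-\alpha]$ and $N\ge N_0(\alpha,\delta)$, and put $s=\lfloor\sqrt{\eta(1-\eta)(N-1)}\rfloor$. A random assignment to $m\le s\delta^2/16$ workers satisfies the inequalities in part 2 of Theorem 4, except with probability at most $8(N+1)e^{-s\delta^2/60}$. Consequently, for every sequence of ETFs with $m\to\infty$ and $m=o(\sqrt n)$,*
$$\epsilon(S)\to\epsilon_*\quad\text{in probability.}$$

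*Proof.* We have $s\omega^2\le N^{-1/2}$ and $\|U_{JJ}\|\le s\omega\le\sqrt{\gamma(1-\gamma)\eta(1-\eta)}$ for $|J|\le s$. Apply Theorem 4, using $(1-\log2)/16>1/60$. Corollary 3 gives the matching lower bound. ∎

This covers the Paley, Hadamard and Steiner ETFs. In particular, each has the BRIP with $\epsilon<1$, after scaling, as soon as $\beta\eta>1$. For $\beta\eta<1$ no code does, since some $k$ workers hold fewer than $n$ rows.

**Fast transforms.** Let $H$ be an $N\times N$ unitary matrix with entries of modulus $N^{-1/2}$, such as a normalized Hadamard or DFT matrix. Form $S$ by keeping each column independently with a fixed probability $\gamma_0\in(0,1)$.

**Corollary 6.** *Fix $c\in(0,1)$. If $m\to\infty$ and $m\le N^{1-c}$, then under a random assignment $\epsilon(S)\to\epsilon_*$ in probability.*

*Proof.* The frame is tight and equal-norm. Let $h_i$ be the columns of $H$ and $\chi_i$ the selection indicators. Then
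$$U=\sum_i(\chi_i-\gamma_0)h_ih_i^*+(\gamma_0-\gamma)I.$$
By Hoeffding's inequality, $\omega$ and $|\gamma-\gamma_0|$ are $O(\sqrt{\log N/N})$ with high probability. Take $s=\lfloor N^{1-c/2}\rfloor$. Lemma 7, with $r_i=h_i$ and $\xi=1/\log N$, gives $\max_{|J|\le s}\|U_{JJ}\|=o(1)$ with high probability. (This step is also a case of Rudelson and Vershynin, 2008.) Thus (3) holds for a small fixed $\alpha$. Since $m=o(s)$, Theorem 4 and Corollary 3 finish the proof. ∎

### 4.2 Codes that fail

Suppose that $x\ne0$ and that the nonzero entries of $Sx$ belong to at most $m-k$ workers. If those workers straggle, then $W_Ax=0$, so $\epsilon(S)=1$. This happens for both sparse codes of Karakus et al. (2018).

**Example: Steiner ETF.** This frame (Fickus et al., 2012) has $N=v^2$ rows in $v$ groups of size $v$, and $n=v(v-1)/2$ columns. Each column is supported on two groups. Hence $\epsilon(S)=1$ under *every* assignment once
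$$(1-\eta)m\ge2\sqrt N.$$
The order $\sqrt n$ in Corollary 5 is therefore the best possible for the class of ETFs, although particular ETFs may support more workers.

If whole groups are given to workers, as Karakus et al. propose, two stragglers already give $\epsilon(S)=1$. The same frame thus fails under that assignment and is optimal under a random one. This is consistent with their report that splitting the groups improves convergence.

**Example: Haar matrix.** Columns $2j-1$ and $2j$ of the $N\times N$ Haar wavelet matrix differ in exactly one row. If both are sampled, one straggler gives $\epsilon(S)=1$, for every $m$ and every assignment. A uniform sample of $n$ columns avoids all such pairs with probability
$$\prod_{i=0}^{n-1}\Big(1-\frac{i}{N-i}\Big)_+\le e^{-n(n-1)/(2N)}.$$
At constant redundancy, this code therefore fails the BRIP with overwhelming probability.

## 5. Numerical Results

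Table 1 evaluates the limiting formulas. The last column uses the Gaussian limits $(1\pm(\beta\eta)^{-1/2})^2$ quoted by Karakus et al. (2018). These values are not simulations, and we have not estimated $N_0$ for practical sizes.

| $\beta$ | $\eta$ | $\epsilon_*$ | $\overline\lambda/\underline\lambda$, shuffled ETF | $\overline\lambda/\underline\lambda$, Gaussian |
|---|---|---|---|---|
| 2 | 5/8 | 0.969 | 63.0 | 322.0 |
| 2 | 3/4 | 0.874 | 14.9 | 98.0 |
| 4 | 3/4 | 0.600 | 4.0 | 13.9 |
| 10 | 1/2 | 0.600 | 4.0 | 6.9 |

*Table 1: Limiting worst-case distortion.*

The lower bound also limits the reach of the existing convergence analysis. The proximal gradient theorem of Karakus et al. assumes $\epsilon<1/7$. For $\beta\eta>1$, equation (2) gives $\sqrt{\lambda_+/\lambda_-}\ge(1+u)/(1-u)$, where $u^2=(1-\eta)/(\eta(\beta-1))$. Hence $\epsilon_*\le1/7$ requires
$$\beta\ge1+(2+\sqrt3)^4\,\frac{1-\eta}{\eta}.$$
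With many workers, a quarter of which straggle, no tight frame of redundancy 65 or less meets that assumption.

## Appendix A. Proofs of Theorem 2 and Corollary 3

### A.1 Proof of Theorem 2

Since $W_A=I-W_{[m]\setminus A}$, the second inequality follows from the first with $m-k$ in place of $k$. The first is trivial if $\underline\lambda(S)=0$. Otherwise fix $0<\lambda<\underline\lambda(S)$. Then $M_A=W_A-\lambda I$ is positive definite whenever $|A|\ge k$.

Using tightness to expand $n=\operatorname{tr}(M_A^{-1}M_A)$, we get
$$n=(1-\lambda)\sum_{i\in A}\operatorname{tr}(S_iM_A^{-1}S_i^*)-\lambda\sum_{i\notin A}\operatorname{tr}(S_iM_A^{-1}S_i^*).\tag{4}$$

For $k\le j<m$, draw a uniform set $A$ of size $j$ and a uniform $i\notin A$. Put $G=S_iM_A^{-1}S_i^*\succeq0$ and $c_j=\frac mN\,\mathbb E\operatorname{tr}G$. The Woodbury identity gives
$$S_iM_{A\cup\{i\}}^{-1}S_i^*=G(I+G)^{-1}.$$
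The index $i$ is uniform on $[m]$, so $G$ has $N/m$ eigenvalues on average. Jensen's inequality for the concave function $x/(1+x)$ therefore yields
$$\frac mN\,\mathbb E\operatorname{tr}\big(S_iM_{A\cup\{i\}}^{-1}S_i^*\big)\le\frac{c_j}{1+c_j}.$$
Here $A\cup\{i\}$ is a uniform set of size $j+1$, and $i$ is a uniform element of it.

Set $\eta'=\eta+\ell/m$, $P=(1-\lambda)\eta'$ and $Q=\lambda(1-\eta')$. For $k<j\le k+\ell$, average (4) over sets of size $j$ and divide by $N$. This gives
$$\gamma\le(1-\lambda)\frac jm\,\frac{c_{j-1}}{1+c_{j-1}}-\lambda\Big(1-\frac jm\Big)c_j\le\frac{Pc_{j-1}}{1+c_{j-1}}-Qc_j.$$

Sum these $\ell$ inequalities and group the terms containing the same $c_j$. The term containing $c_k$ is at most 1, and the term containing $c_{k+\ell}$ is nonpositive. Every other group is at most
$$\sup_{c\ge0}\Big(\frac{Pc}{1+c}-Qc\Big)=(\sqrt P-\sqrt Q)_+^2=\lambda_-(\lambda,\eta').$$
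Thus $\gamma':=\gamma-1/\ell$ satisfies $0<\gamma'\le\lambda_-(\lambda,\eta')$. By (2), this says
$$\arcsin\sqrt{\gamma'}+\arcsin\sqrt\lambda\le\arcsin\sqrt{\eta'},$$
and so $\lambda\le\lambda_-(\gamma',\eta')$. Let $\lambda\uparrow\underline\lambda(S)$. ∎

### A.2 Proof of Corollary 3

For tight codes, take $\ell=\lfloor\sqrt m\rfloor$ in Theorem 2 and use the continuity of $\lambda_\pm$.

For a general code we may assume that $\kappa=\overline\lambda/\underline\lambda$ is finite, since otherwise $\epsilon(S)=1$. The code $\widetilde S=S(S^*S)^{-1/2}$ is tight. The average of $W_A$ over $|A|=k$ is $\eta S^*S$, so
$$\kappa^{-1}\eta S^*S\preceq W_A\preceq\kappa\,\eta S^*S.$$
Hence $\epsilon(\widetilde S)\le(\kappa^2-1)/(\kappa^2+1)\le2\epsilon(S)$.

If $k=m/2$, then $W_A$ and $W_{[m]\setminus A}$ are within a factor $\kappa$ of each other and sum to $S^*S$. Therefore
$$\frac1{1+\kappa}S^*S\preceq W_A\preceq\frac\kappa{1+\kappa}S^*S,$$
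and $\epsilon(\widetilde S)\le\epsilon(S)$. In both cases, apply the result for tight codes to $\widetilde S$. ∎

## Appendix B. Proof of Theorem 4

### B.1 Lemmas

**Lemma 7.** *Let $\zeta_1,\dots,\zeta_N$ be independent real random variables with mean zero and $|\zeta_i|\le K$. Let $r_i\in\mathbb C^N$ be a function of $\zeta_1,\dots,\zeta_{i-1}$ with $\|r_i\|_\infty\le\Lambda$, and let $1/N\le\xi\le1/4$. With probability at least $1-1/N$, every $x\in\mathbb C^N$ satisfies*
$$\Big|\sum_i\zeta_i|r_i^*x|^2\Big|\le CK\Big(\xi\sum_i|r_i^*x|^2+\xi^{-3}\Lambda^2\|x\|_1^2\log^3N\Big),$$
*where $C$ is an absolute constant.*

*Proof.* By scaling, assume $K=\Lambda=1$ and $\|\operatorname{Re}x\|_1+\|\operatorname{Im}x\|_1=1$. Then $\|x\|_1^2\ge1/2$, and $x$ is a convex combination of the $4N$ vectors $\pm e_j,\pm\sqrt{-1}\,e_j$. In particular, $y_i:=|r_i^*x|\le1$.

Let $h_l=e^{-\xi l}$ and $L=\lceil\xi^{-1}\log N\rceil$. For $0\le l\le L$, let $\mathcal N_l$ be the set of averages of $n_l=\lceil16(\xi h_l)^{-2}\log N\rceil$ of these $4N$ vectors, with repetition allowed. This set is deterministic and has at most $(4N)^{n_l}$ elements.

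Fix $x$ and any realization of $r_1,\dots,r_N$, and sample the $n_l$ terms independently with mean $x$. By Hoeffding's inequality, their average $x_l$ satisfies
$$|r_i^*(x-x_l)|\le\xi h_l\quad\text{for all }i,\tag{5}$$
except with probability $4N\cdot N^{-4}<1$. So some $x_l\in\mathcal N_l$ always satisfies (5).

For fixed $u\in\mathcal N_l$, the indicator $I_{il}(u)=\mathbf 1\{|r_i^*u|\ge h_l\}$ depends only on $\zeta_1,\dots,\zeta_{i-1}$. Hoeffding's lemma, applied conditionally, gives
$$\mathbb E\exp\Big(\pm\xi\sum_i\zeta_iI_{il}(u)-\frac{\xi^2}2\sum_iI_{il}(u)\Big)\le1.$$
By Markov's inequality and a union bound, with probability at least $1-1/N$,
$$\Big|\sum_i\zeta_iI_{il}(u)\Big|\le\xi\sum_iI_{il}(u)+C\xi^{-3}h_l^{-2}\log^2N\quad\text{for all }l\le L,\ u\in\mathcal N_l.\tag{6}$$

Define
$$g_i=\sum_{l=0}^L(h_l^2-h_{l+1}^2)I_{il}(x_l),\qquad g(y)=\sum_{l=0}^L(h_l^2-h_{l+1}^2)\mathbf 1\{y\ge h_l\}.$$
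By (5), $g(y_i/(1+\xi))\le g_i\le g(y_i/(1-\xi))$. Telescoping shows that $g(y)\le y^2$ for all $y\ge0$, and that $g(y)\ge e^{-2\xi}y^2-N^{-2}$ for $y\le1$. Hence
$$|g_i-y_i^2|\le C\xi y_i^2+N^{-2}.$$

Now take $u=x_l$ in (6), multiply by $h_l^2-h_{l+1}^2\le2\xi h_l^2$, and sum over $l$. The result is
$$\Big|\sum_i\zeta_ig_i\Big|\le\xi\sum_ig_i+C\xi^{-3}\log^3N.$$
Replacing $g_i$ by $y_i^2$ proves the lemma. ∎

The next lemma is the central estimate. Its hypothesis $\sigma^2q<1$ determines the location of the edge.

**Lemma 8.** *Fix $\alpha,\rho\in(0,1)$ and $K\ge1$. Let $U$ be an $N\times N$ Hermitian matrix with $\|U\|\le1$, entries of modulus at most $\omega>0$, and columns of squared norm at most $q\le1$. Let $s\ge1$ satisfy $s\omega^2\le N^{-\alpha}$. Let $\zeta_1,\dots,\zeta_N$ be i.i.d., real and finitely valued, with mean zero, $|\zeta_i|\le K$, and variance $\sigma^2$, where $\sigma^2q\le\rho^2$.*

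*Start from $R=U$ and visit the indices in an independent, uniformly random order. On visiting $i$, set*
$$r_i=Re_i,\qquad R\leftarrow R+\zeta_ir_ir_i^*.\tag{7}$$
*With probability $1-o(1)$, we have $\max_i\|r_i\|_\infty=o(1)$, and the final matrix satisfies $\max_{|J|\le s}\|(R-U)_{JJ}\|=o(1)$. The $o(1)$ terms tend to zero as $N\to\infty$ at rates depending only on $\alpha,\rho,K$.*

*Proof.* Put $\theta=\min\{\alpha/40,(1-\rho^2)/(2+K^2)\}$, so that
$$\sigma^2(q+\theta)\le1-2\theta.\tag{8}$$
Fix an even integer $p\ge3/\theta$. Constants $C$ depend only on $\alpha,\rho,K$, and $N$ is assumed large.

**Setup.** Visit each index at an independent exponential time of mean one. All visits occur by time $T=2\log N$, except with probability $1/N$. Call an index *pending* until it is visited.

Let $D(t)$ be diagonal, with $D_{jj}=1$ if $j$ is pending and $D_{jj}=\sqrt\theta\,e^{-\theta t/2}$ otherwise. Put
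$$B=DRD,\qquad Y_j=\|DRe_j\|^2.$$
A visit to $i$ at time $t$ replaces $B$ by
$$\Gamma(B+\zeta_ibb^*)\Gamma,\qquad b=Be_i,$$
where $\Gamma$ is the identity except that $\Gamma_{ii}=\sqrt\theta\,e^{-\theta t/2}$. Neither multiplication by $\Gamma$ nor the decay of $D$ between visits increases the modulus of an entry of $B$, or a Schatten norm of $B$.

Let $\tau$ be the first time at which one of the following fails:
$$\text{(a) }\max_jY_j<(q+\theta)e^{-\theta t},\qquad\text{(b) }\max_{j,l}|B_{jl}|<\omega N^\theta,\qquad\text{(c) }\|B\|<N^\theta.$$
All three hold at time zero. Before $\tau$, condition (a) bounds the squared norm of each row and column of $B$ by $(q+\theta)e^{-\theta t}$. For $t\le T$ we have $D_{jj}^2\ge\theta N^{-2\theta}$. Hence, for $t<\tau$ and $t\le T$,
$$\max_{j,l}|R_{jl}|\le\omega N^{4\theta},\qquad\|R\|\le N^{4\theta}.\tag{9}$$

The state of the process is the ordered list of visited indices and their values $\zeta_i$. It is a finite Markov chain. For a function $\Phi$ of state and time, let $\mathcal L\Phi$ be its time derivative plus the sum, over pending $i$, of its expected change on visiting $i$. Suppose that $\Phi\ge0$ and that $\mathcal L\Phi\le a(t)\Phi$ before $\tau\wedge T$, with $a\ge0$ deterministic. Dynkin's formula then gives
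$$\mathbb E\,\Phi(\tau\wedge T)\le\Phi(0)\exp\int_0^Ta(t)\,dt.\tag{10}$$
We apply (10) four times.

**Entries.** Take $\Phi=\sum_{j,l}|B_{jl}|^p$. Since $\mathbb E\zeta_i=0$, Taylor's formula and Young's inequality give
$$\begin{aligned}\mathbb E|B_{jl}+\zeta_iB_{ji}B_{il}|^p-|B_{jl}|^p&\le C\big(|B_{jl}|^{p-2}|B_{ji}B_{il}|^2+|B_{ji}B_{il}|^p\big)\\&\le C|B_{ji}|^2\big(|B_{jl}|^p+|B_{il}|^p\big).\end{aligned}$$
Sum over $i,j,l$ and use the bounds on the row and column norms. This yields $\mathcal L\Phi\le Ce^{-\theta t}\Phi$, and the rate is integrable. By (10), $\mathbb E\Phi(\tau\wedge T)\le CN^2\omega^p$. The probability that (b) fails at $\tau\wedge T$ is therefore at most $CN^{2-p\theta}\le C/N$.

**Spectral norm.** Take $\Phi=N+\operatorname{tr}B^p$, and expand $\operatorname{tr}(B+\zeta_ibb^*)^p$. The terms linear in $\zeta_i$ have mean zero. A word with $h\ge2$ factors $bb^*$ has trace $\prod_{l=1}^hb^*B^{a_l}b$, where $\sum_la_l=p-h$. Jensen's inequality for the spectral measure of $B$ at $b/\|b\|$ bounds its modulus by
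$$\|b\|^{2h-2}\,b^*|B|^{p-h}b=\|b\|^{2h-2}\big(|B|^{p-h+2}\big)_{ii}\le Ce^{-\theta t}\big(1+(B^p)_{ii}\big),$$
where $|B|=(B^2)^{1/2}$. Summing over $i$ gives $\mathcal L\Phi\le Ce^{-\theta t}\Phi$. Since $\Phi(0)\le2N$, the probability that (c) fails at $\tau\wedge T$ is at most $CN^{1-p\theta}\le C/N$.

**Column norms.** Fix $j$ and let $v=DRe_j$. For pending $i$ we have $v_i=R_{ij}$, and a visit to $i$ replaces $v$ by $\Gamma(v+\zeta_iv_ib)$. The resulting change in $Y_j$ is
$$\Delta_i=2\zeta_i\operatorname{Re}(v_i\,v^*b)+\zeta_i^2|v_i|^2\|b\|^2-(1-\Gamma_{ii}^2)|v_i|^2(1+\zeta_iB_{ii})^2.$$
We have $\mathbb E(1+\zeta_iB_{ii})^2\ge1$ and $\Gamma_{ii}^2\le\theta$. So (a) and (8) give
$$\mathbb E\Delta_i\le|v_i|^2\big(\sigma^2\|b\|^2-1+\theta\big)\le-\theta|v_i|^2.$$
Between visits, $Y_j$ has derivative $-\theta\sum_{l\text{ visited}}|v_l|^2$. Thus $\mathcal LY_j\le-\theta Y_j$, and $X_j=e^{\theta t}Y_j$ satisfies $\mathcal LX_j\le0$.

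The jumps are small. Indeed, $|\Delta_i|\le C|v_i|\big(|(Bv)_i|+|v_i|\big)$. By (a), (c), (9) and $\omega^2\le N^{-40\theta}$,
$$\sum_{i\text{ pending}}\max_{\zeta_i}\big(e^{\theta t}\Delta_i\big)^2\le CN^{4\theta}\cdot\omega^2N^{8\theta}\cdot N^{2\theta}\le CN^{-26\theta}.$$
Take $\Phi=\exp(N^\theta X_j)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathcal L\Phi\le CN^{-24\theta}\Phi\le\Phi/T$. Since $X_j(0)\le q$, (10) shows that
$$\mathbb P\big(X_j(\tau\wedge T)\ge q+\theta\big)\le e^{1-\theta N^\theta}.$$
A union bound over $j$ handles (a). Combining the three estimates, we conclude that $\tau>T$ with probability $1-o(1)$.

**Sparse quadratic forms.** Let $V=\sum_{i\text{ visited}}r_ir_i^*$ and $\Phi=\operatorname{tr}\exp(N^{-8\theta}V)$. For Hermitian $M$ and $\|u\|\le1$, the Golden–Thompson inequality gives
$$\operatorname{tr}e^{M+uu^*}\le\operatorname{tr}(e^Me^{uu^*})\le\operatorname{tr}e^M+2u^*e^Mu.$$
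By (9), $\sum_{i\text{ pending}}Re_ie_i^*R\preceq N^{8\theta}I$, so $\mathcal L\Phi\le2\Phi$. Hence $\mathbb E\Phi(\tau\wedge T)\le N^5$. With probability $1-o(1)$, therefore, all indices are visited by time $T<\tau$, and
$$\max_i\|r_i\|_\infty\le\omega N^{4\theta}=o(1),\qquad\Big\|\sum_ir_ir_i^*\Big\|\le6N^{8\theta}\log N\le N^{9\theta}.$$

Condition on the visiting times and list the indices in order of visit. Apply Lemma 7 with $\Lambda=\omega N^{4\theta}$ and $\xi=N^{-10\theta}$, replacing $r_i$ by zero whenever $\|r_i\|_\infty>\Lambda$. On the event just described, no replacement occurs. The final matrix is $R=U+\sum_i\zeta_ir_ir_i^*$, and a unit vector $x$ with at most $s$ nonzero entries has $\|x\|_1^2\le s$. So, with probability $1-o(1)$, all such $x$ satisfy
$$|x^*(R-U)x|\le C\big(N^{-\theta}+N^{38\theta}s\omega^2\log^3N\big)=o(1).\qquad∎$$

We now deduce the lower edge, in a form that survives further deletions.

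**Lemma 9.** *In the setting of part 1 of Theorem 4, suppose that $\lambda_-\ge\delta$. With probability $1-o(1)$, at a rate depending only on $\alpha$ and $\delta$,*
$$\lambda_{\min}\big(W[\Omega\setminus J]\big)\ge\lambda_--\delta/2\quad\text{for all }|J|\le s.$$

*Proof.* For $z>-1/\gamma$, let $w(z)=1-z/(1+\gamma z)$. This function is strictly decreasing. For a diagonal matrix $Z$ with entries $z_i>-1/\gamma$, put $M(Z)=S^*w(Z)S$. Sylvester's determinant identity and $SS^*=U+\gamma I$ give
$$\det M(Z)=\det\big(I-(I+\gamma Z)^{-1}ZSS^*\big)=\frac{\det(I-ZU)}{\prod_i(1+\gamma z_i)}.\tag{11}$$

**Choice of weights.** Use the angles in (2), and note that $\varphi>\psi$. For $\rho\in[1/2,1]$, define
$$z_{\rm in}=-\frac{\rho\cot\varphi}{\sin\psi\cos\psi},\qquad z_{\rm out}=\frac{\rho\tan\varphi}{\sin\psi\cos\psi}.$$
Both exceed $-1/\gamma$, because $1+\gamma z_{\rm in}=1-\rho\tan\psi/\tan\varphi>1-\rho$. Write $w_{\rm in}=w(z_{\rm in})$ and $w_{\rm out}=w(z_{\rm out})$. At $\rho=1$, substitution gives
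$$w_{\rm in}=\cot\psi\,\cot(\varphi-\psi),\qquad w_{\rm out}=-\cot\psi\,\tan(\varphi-\psi),$$
and therefore $-w_{\rm out}/(w_{\rm in}-w_{\rm out})=\sin^2(\varphi-\psi)=\lambda_-$.

The pairs $(\gamma,\eta)\in[\alpha,1-\alpha]^2$ with $\lambda_-\ge\delta$ form a compact set. We can thus fix $\rho<1$, depending only on $\alpha$ and $\delta$, such that
$$\frac{-w_{\rm out}}{w_{\rm in}-w_{\rm out}}\ge\lambda_--\frac\delta4.\tag{12}$$

Let $\zeta_i=z_{\rm in}$ for $i\in\Omega$, and $\zeta_i=z_{\rm out}$ otherwise. These variables are bounded in terms of $\alpha$. They have mean zero and variance $\rho^2/(\gamma(1-\gamma))$. By (1), Lemma 8 applies with $q=\gamma(1-\gamma)$. We work on the event in its conclusion, with $N$ large.

**Positivity along the process.** Start with $Z=0$. On visiting $i$, let $\pi_i=e_i^*r_i$, which is real and $o(1)$, and set
$$z_i=\frac{\zeta_i}{1+\zeta_i\pi_i}=\zeta_i+o(1).$$
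In particular $z_i>-1/\gamma$. We claim that at every stage
$$\det(I-ZU)>0,\qquad R=U(I-ZU)^{-1},\qquad M(Z)\succ0.$$
These hold initially. A visit to $i$ changes $Z$ to $Z'=Z+z_ie_ie_i^*$, and
$$I-Z'U=(I-z_ie_ie_i^*R)(I-ZU).$$
The first factor has determinant $1-z_i\pi_i=(1+\zeta_i\pi_i)^{-1}>0$, and its inverse is $I+\zeta_ie_ie_i^*R$. Comparison with (7) proves the first two claims for $Z'$.

The matrix $M(Z')$ is a rank-one Hermitian perturbation of a positive definite matrix, so it has at most one nonpositive eigenvalue. Its determinant is positive by (11). Hence it is positive definite, which proves the third claim.

**Further deletions.** Let $Z$ and $R$ now be the final matrices. It suffices to consider $J\subseteq\Omega$ with $|J|\le s$. Put
$$d=z_{\rm out}-z_{\rm in}=\frac{\rho}{\sqrt{\gamma(1-\gamma)\eta(1-\eta)}},\qquad Z_u=Z+ud\operatorname{diag}(\mathbf 1_J),\quad0\le u\le1.$$
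The same factorization gives
$$\det(I-Z_uU)=\det(I-ud\,R_{JJ})\det(I-ZU).$$
By (3) and Lemma 8, $d\|R_{JJ}\|\le\rho+o(1)<1$. By (11), $M(Z_u)$ is then nonsingular for every $u\in[0,1]$. Continuity gives $M(Z_1)\succ0$.

The diagonal entries of $Z_1$ equal $z_{\rm in}+o(1)$ on $\Omega\setminus J$ and $z_{\rm out}+o(1)$ elsewhere, uniformly in $J$. Since $S^*S=I$, it follows that
$$w_{\rm in}W[\Omega\setminus J]+w_{\rm out}\big(I-W[\Omega\setminus J]\big)\succeq-o(1)\,I.$$
Together with (12), this proves the lemma. ∎

### B.2 Proof of Theorem 4

We use Talagrand's inequality in the following form (Ledoux, 2001, Corollary 4.10). If $X$ has independent coordinates in $[0,1]$, and $F$ is convex or concave and $L$-Lipschitz, then
$$\mathbb P\big(|F(X)-\operatorname{med}F(X)|\ge u\big)\le4e^{-u^2/(4L^2)}.$$

Consider the lower edge in part 1. We may assume $\lambda_-\ge\delta$, since otherwise there is nothing to prove. For $a\in[0,1]^N$, define
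$$F(a)=\min_{\|x\|=1}\sum_{i=1}^Na_i\min\big\{|(Sx)_i|^2,\,1/s\big\}.$$
This is a minimum of linear functions whose coefficient vectors have squared norm at most $s^{-1}\|Sx\|^2=1/s$. Hence $F$ is concave and $s^{-1/2}$-Lipschitz.

For each unit vector $x$, the truncation affects at most $s$ coordinates. Therefore
$$\min_{|J|\le s}\lambda_{\min}\big(W[\Omega\setminus J]\big)\le F(\mathbf 1_\Omega)\le\lambda_{\min}\big(W[\Omega]\big).$$
By Lemma 9, the median of $F(\mathbf 1_\Omega)$ is at least $\lambda_--\delta/2$ for $N\ge N_0$. Talagrand's inequality now gives
$$\mathbb P\big(\lambda_{\min}(W[\Omega])<\lambda_--\delta\big)\le4e^{-s\delta^2/16}.$$

Condition (3) is unchanged when $\eta$ is replaced by $1-\eta$, and $W[\Omega]=I-W[[N]\setminus\Omega]$. The same bound for the complement thus controls the upper edge. This proves part 1.

For part 2, fix a set $A$ of $k$ workers. Under independent assignment, the rows held by $A$ are distributed as $\Omega$. Under a partition into equal blocks, they are distributed as $\Omega$ conditioned on $|\Omega|=\eta N$. That is the most likely value of $|\Omega|$, so it has probability at least $1/(N+1)$. Part 1 and a union bound over at most $2^m$ sets $A$ complete the proof. ∎
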